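# Solomonoff's Convergence Theorem: A Proof Without Relative Entropy

Claude

*Autonomous unpublished manuscript*

*Abstract*—**In 1978 Solomonoff bounded the error made when the normalized measure $P'_M$ of a universal machine with unidirectional input and output predicts a binary sequence drawn from a computable measure $P$. There is a constant $k$ with $P'_M\geq 2^{-k}P$, and for every such $k$ the expected total squared error of the conditional probabilities is at most $k\ln\sqrt2$. We give a self-contained proof with the same constant that uses neither relative entropy nor Pinsker's inequality. The bound follows from two identities between rational functions and one integration. The argument also covers any finite alphabet when the ratio inequality is assumed. It is simpler than the usual proof in the tools it needs, though not shorter than the tightest form of that proof.**

## I. Introduction

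Solomonoff [1, Th. 3] obtained his bound from two lemmas about relative entropy, now known as the chain rule and Pinsker's inequality. He proved the first by induction and omitted the proof of the second. The simplest published argument we know is Hutter's [3, Sec. 3], which shortens those of [1] and of Li and Vitányi [2] but keeps both lemmas. Recent work still takes this route [4, Sec. 2].

The present proof needs neither lemma. We regard the predictor as a mixture of the true measure with a remainder, and raise the weight of the remainder from zero to its full value. The rate at which the squared error grows is controlled by the expected gain in the posterior probability of the true measure. That gain is limited, because a probability cannot exceed one.

Section II defines $P'_M$. Section III proves the probability ratio inequality by a known construction, included so that no result has to be taken on trust.

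Section IV contains the new proof. It also gives the corollary in [1] for measures that need not be computable, and the extension to finite alphabets.

Section V compares the proof with earlier work, credits its ingredients, and states the limits of the simplification. Nothing in that section is needed for the proof.

## II. The Measure $P'_M$

We write $\Lambda$ for the empty string and $x(i)$ for the first $i$ bits of a sequence. A *probability measure* is a nonnegative function on finite binary strings with $P(\Lambda)=1$ and $P(x)=P(x0)+P(x1)$. It is *computable* if one algorithm approximates $P(x)$, for any given $x$, to any given accuracy.

As in [1], a *UIO machine* has unidirectional input and output tapes and a bidirectional work tape. Such a machine $M$ is *universal* if for each UIO machine $T$ there is a finite string $s$ such that $M(sr)=T(r)$ for all inputs $r$.

Let $M$ be universal, and let $\tilde P'_M(x)$ be the probability that its output begins with $x$ when its input consists of fair coin tosses. This is the sum of $2^{-|r|}$ over the minimal inputs $r$ that produce an output beginning with $x$. It is positive, since some machine prints $x$ on every input. The normalization of [1, (6)] is

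$$P'_M(\Lambda)=1,\qquad P'_M(xb)=P'_M(x)\,\frac{\tilde P'_M(xb)}{\tilde P'_M(x0)+\tilde P'_M(x1)},\qquad b=0,1. \tag{1}$$

The denominator is at most $\tilde P'_M(x)$, since it adds the probabilities of two disjoint ways of beginning with $x$. Induction on the length of $x$ therefore gives

$$P'_M(x)\geq\tilde P'_M(x). \tag{2}$$

## III. The Probability Ratio Inequality

The following is [1, Th. 2], which rests on work of Levin [5] and Willis [6]. We use the classical method of sampling by nested intervals. For the relation between machines and measures in general, see [5], [7].

*Theorem 1:* Let $M$ be a universal UIO machine and $P$ a computable probability measure. There is a finite constant $k$ such that

$$P'_M(x)\geq 2^{-k}P(x)\qquad\text{for all }x. \tag{3}$$

*Proof:* Put $I(\Lambda)=(0,1)$. Cut each open interval $I(x)$ into a left open interval $I(x0)$ and a right open interval $I(x1)$, of lengths $P(x0)$ and $P(x1)$. The endpoints are finite sums of values of $P$, so they can be computed to any accuracy.

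Let $T$ read its input as the binary expansion of a number $u$. Having printed $x$, it refines its approximations of $u$ and of the endpoints until it has verified that $u\in I(xb)$ for some bit $b$. It prints $b$ and repeats. Unless $u$ is one of the countably many endpoints, every stage terminates, and the output begins with $x$ exactly when $u\in I(x)$. On random input this has probability $P(x)$.

Let $s$ make $M$ simulate $T$. A random input begins with $s$ with probability $2^{-|s|}$, so $\tilde P'_M(x)\geq2^{-|s|}P(x)$. Now apply (2). Q.E.D.

## IV. The Expected Total Squared Error of $P'_M$

*Theorem 2 (Solomonoff):* Let $M$ be a universal UIO machine, $P$ a computable probability measure, and $k$ any constant satisfying (3). Then for every $n$,

$$E_P\sum_{i=0}^{n-1}\left(\frac{P'_M(x(i)0)}{P'_M(x(i))}-\frac{P(x(i)0)}{P(x(i))}\right)^2\leq k\ln\sqrt2, \tag{4}$$

where $E_P$ is the expectation when $x(n)$ is drawn from $P$.

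*Notation:* Put $K=2^k$ and

$$R=KP'_M-P,\qquad W_t=P+tR\qquad(0\leq t\leq1).$$

By (3), $R\geq0$. Thus $W_t$ is an unnormalized measure that increases from $W_0=P$ to $W_1=KP'_M$. Only strings with $P(x)>0$ enter the expectation, and for these we define the following.

| Symbol | Meaning |
|---|---|
| $p(x)=P(x0)/P(x)$ | true probability that the next bit is zero |
| $q_t(x)=W_t(x0)/W_t(x)$ | the corresponding prediction of $W_t$ |
| $e_t(x)=q_t(x)-p(x)$ | error of that prediction |
| $\pi_t(x)=P(x)/W_t(x)\leq1$ | posterior probability of the component $P$ in $W_t$ |

Two lemmas connect the error with the posterior. The first varies $t$, and the second extends $x$ by one bit.

*Lemma 1:*

$$t\,\frac{d}{dt}\,e_t(x)^2=2\,\pi_t(x)\,e_t(x)^2.$$

*Lemma 2:* If $b$ is the bit that follows $x$, then

$$E_P[\pi_t(xb)\mid x]-\pi_t(x)\geq4\,\pi_t(x)\,e_t(x)^2.$$

*Proof of Theorem 2:* Let $S(t)=E_P\sum_{i<n}e_t(x(i))^2$. This is a finite sum of rational functions with no poles in $[0,1]$. We have $S(0)=0$, and $S(1)$ is the left side of (4). By the two lemmas,

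$$t\,\frac{dS}{dt}\leq\frac12\,E_P\sum_{i=0}^{n-1}\bigl[\pi_t(x(i+1))-\pi_t(x(i))\bigr]\leq\frac{1-\pi_t(\Lambda)}2, \tag{5}$$

since the sum telescopes and $\pi_t\leq1$. As $\pi_t(\Lambda)=1/(1+t(K-1))$, dividing by $t$ and integrating gives

$$S(1)\leq\frac12\int_0^1\frac{K-1}{1+t(K-1)}\,dt=\frac12\ln K=k\ln\sqrt2.$$

Q.E.D.

*Proof of Lemma 1:* We have $e_t(x)=ct/W_t(x)$, where $c=R(x0)-p(x)R(x)$ does not depend on $t$. The derivative of $t/W_t(x)$ is $P(x)/W_t(x)^2$. Hence $t\,de_t/dt=\pi_te_t$, and we multiply by $2e_t$. Q.E.D.

*Proof of Lemma 2:* We drop $x$ and $t$ from the notation. If $0<q<1$, a zero multiplies $\pi$ by $p/q$ and a one multiplies it by $(1-p)/(1-q)$. The expected gain is therefore

$$\pi\left(\frac{p^2}{q}+\frac{(1-p)^2}{1-q}-1\right)=\frac{\pi e^2}{q(1-q)}\geq4\pi e^2. \tag{6}$$

If $q$ is $0$ or $1$, then $W_t\geq P$ forces $p=q$, and both sides of the lemma vanish. Q.E.D.

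Since (4) holds for every $n$, it also holds for the infinite sum. Machines and computability were used only to secure (3), so we obtain Solomonoff's corollary as well.

*Corollary 1 to Theorem 2:* Let $P$ and $Q$ be probability measures, computable or not, such that $Q(x)\geq2^{-k(n)}P(x)$ for all $x$ of length $n$. Then (4) holds for that $n$, with $Q$ and $k(n)$ in place of $P'_M$ and $k$.

*Proof:* Summing over extensions gives the hypothesis for all shorter strings, and the proof above involves no longer ones. Q.E.D.

*Corollary 2 to Theorem 2:* Let $P$ and $Q$ be probability measures on strings over a finite alphabet, with $Q(x)\geq2^{-k}P(x)$ for all $x$ of length $n$. Let $v(x)=\frac12\sum_b|Q(b\mid x)-P(b\mid x)|$. Then

$$E_P\sum_{i=0}^{n-1}v(x(i))^2\leq k\ln\sqrt2.$$

*Proof:* Form $W_t$ from $Q$. Let $p_b$ and $q_b$ be the conditional probabilities of the symbol $b$ under $P$ and $W_t$, and redefine $e_t=\frac12\sum_b|q_b-p_b|$. This is still a constant multiple of $t/W_t(x)$, so Lemma 1 holds. Symbols with $q_b=0$ have $p_b=0$ and may be omitted. By the Cauchy–Schwarz inequality, (6) becomes

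$$\pi\left(\sum_b\frac{p_b^2}{q_b}-1\right)=\pi\sum_b\frac{(p_b-q_b)^2}{q_b}\geq\pi\left(\sum_b|p_b-q_b|\right)^2=4\pi e^2.$$

The rest of the proof is unchanged. Q.E.D.

No single difference $|Q(b\mid x)-P(b\mid x)|$ exceeds $v(x)$, so the sum of their squares is at most $2v(x)^2$. Corollary 2 thus includes Hutter's bound of $k\ln2$ on the expected total squared error summed over all symbols [3].

## V. The Entropy Proofs of Solomonoff and Hutter

Write

$$d(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}.$$

In our notation, the argument of [1] and [3] is

$$2S(1)\leq E_P\sum_{i=0}^{n-1}d\bigl(p(x(i)),q_1(x(i))\bigr)=E_P\ln\frac{P(x(n))}{P'_M(x(n))}\leq k\ln2. \tag{7}$$

The first step is Pinsker's inequality $d(p,q)\geq2(p-q)^2$, and the second is the chain rule. This argument introduces a second, logarithmic measure of error, bounds it, and then compares it with the squared error. For larger alphabets, [3] adds a reduction to the binary case by partitioning the alphabet.

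Section IV works with the squared error throughout. Beyond (3), its only estimates are $q(1-q)\leq1/4$ and $\pi\leq1$. The logarithm first appears as the value of the final integral, and larger alphabets require no reduction. This is the sense in which the proof is simpler.

We do not claim a saving in length. Pinsker's inequality follows quickly from the well-known formula

$$d(p,q)=\int_q^p\frac{p-u}{u(1-u)}\,du,$$

and (7) supplemented in this way is at least as short as our proof. It also bounds the relative entropy, which is of interest in its own right.

Our ingredients have precedents. It is classical that the posterior probability of a true hypothesis rises on average; see Francetich and Kreps [8]. The factor $e^2/(q(1-q))$ in (6) is Pearson's $\chi^2$ divergence. The closest earlier idea we know is that of Nishiyama and Sason [9, Th. 1 and Prop. 1], who express relative entropy as an integral of $\chi^2$ along a segment of mixtures and deduce Pinsker's inequality. They also give earlier sources for that identity. Moreover, $t\,d(\ln W_t)/dt=1-\pi_t$, so the telescoping sum in (5) is a differentiated counterpart of the chain rule.

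What we have not found elsewhere is the pairing of Lemmas 1 and 2. It bounds the derivative of the total squared error directly by the gain in the posterior, so that entropy can be left out.

Finally, there is a limit to any simplification that uses only the ratio inequality. Such a proof can avoid invoking Pinsker's inequality, but its conclusion implies that inequality.

*Theorem 3:* Let $c$ be a constant. Suppose that for all $n$, all $K\geq1$, and all binary probability measures with $Q\geq P/K$, the $P$-expected total squared error of the first $n$ predictions of $Q$ is at most $c\ln K$. Then $(p-q)^2\leq c\,d(p,q)$ for all $p,q\in(0,1)$. In particular $c\geq1/2$, so the constant in Corollary 1 is best possible.

*Proof:* Take $p\neq q$. Let $P$ generate independent bits, each zero with probability $p$. Let $Z_i$ be the log likelihood ratio of the first $i$ bits, for parameter $p$ against parameter $q$. Its increments are independent and identically distributed, have mean $d=d(p,q)>0$, and are bounded in absolute value by some $a$.

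Fix $\epsilon>0$ and $n$. Let $Q$ predict $q$ until $Z_i$ first exceeds $n(d+\epsilon)$, and $p$ from then on. Then $\ln(P/Q)\leq n(d+\epsilon)+a$ on every string. By the strong law of large numbers, $\max_{i\leq n}Z_i/n\to d$ almost surely. The probability of a switch within the first $n$ bits therefore tends to zero, and the hypothesis gives

$$(1-o(1))\,n(p-q)^2\leq c\,\bigl(n(d+\epsilon)+a\bigr).$$

Divide by $n$, let $n\to\infty$, and then let $\epsilon\to0$. The last assertion follows from $d(\frac12,\frac12+\eta)=2\eta^2+O(\eta^4)$. Q.E.D.

## References

[1] R. J. Solomonoff, "Complexity-based induction systems: Comparisons and convergence theorems," *IEEE Trans. Inform. Theory*, vol. IT-24, no. 4, pp. 422–432, July 1978.

[2] M. Li and P. M. B. Vitányi, *An Introduction to Kolmogorov Complexity and Its Applications*, 2nd ed. New York: Springer, 1997.

[3] M. Hutter, "Convergence and error bounds for universal prediction of nonbinary sequences," Tech. Rep. IDSIA-07-01, 2001, arXiv:cs/0106036.

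[4] Q. Li and S.-H. Teng, "Approximate Solomonoff induction: On the robustness of learned universal predictors," arXiv:2610.29289, 2026.

[5] A. K. Zvonkin and L. A. Levin, "The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms," *Russ. Math. Surveys*, vol. 25, no. 6, pp. 83–124, 1970.

[6] D. G. Willis, "Computational complexity and probability constructions," *J. Ass. Comput. Mach.*, vol. 17, pp. 241–259, Apr. 1970.

[7] I. Wood, P. Sunehag, and M. Hutter, "(Non-)equivalence of universal priors," arXiv:1111.3854, 2011.

[8] A. Francetich and D. M. Kreps, "Bayesian inference does not lead you astray... on average," *Economics Letters*, vol. 125, 2014.

[9] T. Nishiyama and I. Sason, "On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications," *Entropy*, vol. 22, no. 5, paper 563, May 2020.
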